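# A short proof of the joint limit of the sample eigenvalues in a spiked covariance model with spikes of the same order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider data of growing dimension $d$ and fixed sample size $n$ whose $p$ largest population eigenvalues are of order $d^\alpha$, with $\alpha>1$. Bolivar-Cime and Perez-Abreu (2014) found the joint limit in distribution of the sample eigenvalues in this model. We prove their theorem by comparing the sample covariance matrix with one of its $p\times p$ blocks. All the eigenvalue differences have the same sign, so the total error is a difference of traces, whose mean is known exactly. The proof needs neither the dual covariance matrix nor the fourth moment assumption of the original statement. The same difference of traces gives the subspace consistency of the leading sample eigenvectors. For Gaussian data, the condition that the proof places on the remaining population eigenvalues is also necessary.

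*Key words and phrases.* Principal Component Analysis, spiked covariance model, HDLSS, interlacing, subspace consistency.

## 1 Introduction

In gene expression studies, imaging and finance, Principal Component Analysis (PCA) is often applied to a few observations of very many variables. One then needs to know what the sample eigenvalues say about those of the population. A standard setting for this question is the spiked covariance model of Johnstone (2001).

To fix notation, let $p<n<d$, and let $X$ be a $d\times n$ matrix with independent and identically distributed columns, of mean zero and covariance

$$\Sigma=O\Lambda O^\top,\qquad \Lambda=\operatorname{diag}(\tau_1,\dots,\tau_p,\sigma,\dots,\sigma). \tag{1.1}$$

Here $O=[o_1,\dots,o_d]$ is orthogonal, $\tau_1\ge\dots\ge\tau_p>\sigma>0$, and $p$ and $\sigma$ are fixed. The spikes grow at a common rate: for some $\alpha>1$,

$$\tau_i/d^\alpha\longrightarrow c_i>0\qquad\text{as } d\to\infty,\quad i=1,\dots,p. \tag{1.2}$$

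We work in the High-Dimension, Low Sample Size (HDLSS) context. In it $d\to\infty$ while $n$ stays fixed, and $n$ may be sent to infinity afterwards. This differs from the classical context, where $d$ is fixed, and from the random matrix context, where $d$ and $n$ grow together.

Ahn et al. (2007) treated one spike and Gaussian data. Jung and Marron (2009) allowed several spikes, under fourth moment and $\rho$-mixing conditions. Related consistency results are due to Yata and Aoshima (2009) and Shen et al. (2016). The main theorem of Bolivar-Cime and Perez-Abreu (2014), their Theorem 2.1, gives the joint limit of the sample eigenvalues under (1.1) and (1.2), with bounded fourth moments and without mixing. Their other limit theorems, tests and confidence intervals are derived from it.

Their proof follows Ahn et al. (2007), and it is the simplest earlier proof that we know. It passes to the $n\times n$ dual matrix $n^{-1}X^\top X$ and splits it into a spike term and a noise term. It then bounds the expected squared Frobenius norm of the noise by a quadruple sum of fourth moments. Finally it passes from the $n\times n$ limit to a $p\times p$ matrix. The dual matrix is also the starting point of Nakayama (2026), who obtains finer bounds for independent sub-Gaussian coordinates from the Hanson–Wright and Weyl inequalities.

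We replace the two changes of matrix and the noise estimate by one identity, (2.3) below, which compares the sample covariance matrix directly with its leading block in the population eigenbasis. The ingredients are known. This block appears in Paul (2007), and Dinh et al. (2026) reduce to it by a Schur complement, under eighth moment conditions and for large $n$. Gittens and Tropp (2011) bound sample eigenvalues by compressing to population eigenspaces. Adding eigenvalue differences of one sign to obtain a trace is a familiar device in matrix analysis; see the proof of Lidskii's theorem by Li and Mathias (1999). Our contribution is the observation that compression and this device prove the whole theorem, with one hypothesis fewer.

Section 2 contains the proof of the main theorem and its consequences for ratios of eigenvalues. Section 3 deals with the sample eigenvectors. Section 4 shows that, for Gaussian data, the argument covers every case in which the conclusion holds.

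## 2 Limits of the sample eigenvalues

Write $\lambda_1(A)\ge\lambda_2(A)\ge\cdots$ for the eigenvalues of a real symmetric matrix $A$. Our tool from matrix analysis is the Courant–Fischer formula (Horn and Johnson (2013), Theorem 4.2.6),

$$\lambda_i(A)=\max_{\dim F=i}\ \min_{x\in F,\ \|x\|=1}x^\top Ax,$$

where $F$ ranges over linear subspaces. It shows that $\lambda_i$ is continuous, since replacing $A$ by $A'$ changes each $x^\top Ax$ by at most the operator norm of $A-A'$. Restricting $F$ to subspaces of the span of the first $p$ coordinate vectors gives one half of Cauchy's interlacing theorem: if $B$ is the upper left $p\times p$ block of $A$, then

$$\lambda_i(A)\ge\lambda_i(B),\qquad i=1,\dots,p. \tag{2.1}$$

### 2.1 Growing dimension and fixed sample size

Put $Z=(z_{ij})=\Lambda^{-1/2}O^\top X$, and let $\widetilde Z_p$ consist of its first $p$ rows. We write $\xrightarrow{w}$ for convergence in distribution. Bolivar-Cime and Perez-Abreu (2014) make two assumptions.

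(a) For each $n$ there is $K_n<\infty$ such that $E(z_{ij}^4)\le K_n$ for all $i$, $j$ and $d$.

(b) As $d\to\infty$, $\widetilde Z_p\xrightarrow{w}Y_n$, where $Y_n$ is a $p\times n$ random matrix of rank $p$ almost surely.

The sample covariance matrix $S=n^{-1}XX^\top$ has rank at most $n$. Let $\widehat\tau_1\ge\dots\ge\widehat\tau_n\ge0$ be its $n$ largest eigenvalues, so that their sum is $\operatorname{tr}S$. Set $\Lambda_p=\operatorname{diag}(\tau_1,\dots,\tau_p)$ and $\mathcal C_p=\operatorname{diag}(c_1,\dots,c_p)$. The following is their Theorem 2.1 with assumption (a) removed.

**Theorem 2.1.** *Assume (1.1), (1.2) and (b), and fix $n$. Then, as $d\to\infty$,*

$$d^{-\alpha}(\widehat\tau_1,\dots,\widehat\tau_n)\xrightarrow{w}n^{-1}(\ell_1,\dots,\ell_p,0,\dots,0), \tag{2.2}$$

*where $\ell_1\ge\dots\ge\ell_p>0$ are the eigenvalues of $\widetilde U_0=\mathcal C_p^{1/2}Y_nY_n^\top\mathcal C_p^{1/2}$.*

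**Proof.** The upper left $p\times p$ block of $O^\top SO$ is

$$B=n^{-1}\Lambda_p^{1/2}\widetilde Z_p\widetilde Z_p^\top\Lambda_p^{1/2}.$$

Let $\mu_i=\lambda_i(B)$ for $i\le p$, and $\mu_i=0$ for $p<i\le n$. By (1.2) and (b), $d^{-\alpha}B\xrightarrow{w}n^{-1}\widetilde U_0$, and this limit is almost surely positive definite. Eigenvalues are continuous, so $d^{-\alpha}(\mu_1,\dots,\mu_n)$ converges in distribution to the right side of (2.2).

We have $\widehat\tau_i\ge\mu_i$ for every $i$, by (2.1) if $i\le p$ and because $\widehat\tau_i\ge0$ otherwise. Since $ES=\Sigma$ and $EB=\Lambda_p$,

$$E\sum_{i=1}^n|\widehat\tau_i-\mu_i|=E(\operatorname{tr}S-\operatorname{tr}B)=\sigma(d-p). \tag{2.3}$$

This is $o(d^\alpha)$ because $\alpha>1$. Thus $d^{-\alpha}(\widehat\tau_i-\mu_i)_{i\le n}$ tends to zero in mean, hence in probability, and Slutsky's theorem gives (2.2). □

Multiplying the $i$th coordinate of (2.2) by $d^\alpha/\tau_i\to1/c_i$ gives Proposition 2.1 of Bolivar-Cime and Perez-Abreu (2014), also without (a):

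$$\Big(\frac{\widehat\tau_1}{\tau_1},\dots,\frac{\widehat\tau_p}{\tau_p}\Big)\xrightarrow{w}\xi_n:=\Big(\frac{\ell_1}{nc_1},\dots,\frac{\ell_p}{nc_p}\Big)\qquad\text{as } d\to\infty. \tag{2.4}$$

**Remark 2.1.** Replace the last $d-p$ eigenvalues in (1.1) by numbers $\sigma_{p+1},\dots,\sigma_d\in(0,\tau_p]$, which may depend on $d$. The right side of (2.3) becomes their sum. Hence the same proof applies whenever

$$r_d:=\sum_{j=p+1}^d\sigma_j=o(d^\alpha). \tag{2.5}$$

This covers the condition $\max_j\sigma_j=o(d^{\alpha-1})$, which Bolivar-Cime and Perez-Abreu (2014) treat by an additional argument in their Remark 2.1. Note also that, apart from (b), the law of $X$ enters the proof only through $ES=\Sigma$. The columns need not be independent, and $X$ need not have rank $n$.

### 2.2 Successive limits in $d$ and $n$

We next recover Theorem 2.2 of Bolivar-Cime and Perez-Abreu (2014). As in their proof, what remains after (2.4) is a law of large numbers in dimension $p$. This is the only place where we use fourth moments.

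**Theorem 2.2.** *Assume (1.1) and (1.2), and let (a) and (b) hold for every $n>p$. Suppose that the entries of $Y_n$ have fourth moments at most $M$, where $M$ does not depend on $n$. Then*

$$(\widehat\tau_1/\tau_1,\dots,\widehat\tau_p/\tau_p)\xrightarrow{w}(1,\dots,1)$$

*when first $d\to\infty$ and then $n\to\infty$.*

**Proof.** By (2.4), we must show that $\xi_n\to(1,\dots,1)$ in probability. Write $Y_n=(y_{ik})$. Its columns are independent, since those of $\widetilde Z_p$ are. By (a), the products $z_{ik}z_{jk}$ are bounded in $L^2$ as $d$ varies, and so are uniformly integrable. Therefore $E(y_{ik}y_{jk})=\lim_d E(z_{ik}z_{jk})=\delta_{ij}$.

The $(i,j)$ entry of $n^{-1}Y_nY_n^\top$ thus has mean $\delta_{ij}$ and variance at most

$$n^{-2}\sum_{k=1}^nE(y_{ik}^2y_{jk}^2)\le M/n.$$

Hence $n^{-1}\widetilde U_0\to\mathcal C_p$ in probability. Since $c_1\ge\dots\ge c_p$, continuity of the eigenvalues gives $\ell_i/n\to c_i$ in probability. □

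The original statement also asks that $Y_nY_n^\top$ have a continuous distribution. That assumption serves there to express the first limit as convergence of distribution functions at every point, and it is not needed for weak convergence.

## 3 Subspace consistency of the leading sample eigenvectors

Let $v_1,\dots,v_n$ be orthonormal eigenvectors of $S$ for $\widehat\tau_1,\dots,\widehat\tau_n$. Let $Q$ be the orthogonal projection onto $\operatorname{span}\{o_{p+1},\dots,o_d\}$. The angle $\theta_i\in[0,\pi/2]$ between $v_i$ and $\operatorname{span}\{o_1,\dots,o_p\}$ satisfies $\sin\theta_i=\|Qv_i\|$. In the terminology of Jung and Marron (2009), $v_i$ is *subspace consistent* if $\theta_i\to0$ in probability.

Theorem 3.1 of Bolivar-Cime and Perez-Abreu (2014) establishes this for $i\le p$ under the hypotheses of their Theorem 2.2. Following Jung and Marron (2009), they work with the diagonal entries of a standardized sample covariance matrix. When that computation is written as a trace, the quantity to be bounded is the one in (2.3), so no new estimate is needed.

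**Theorem 3.1.** *Under the hypotheses of Theorem 2.1, $\theta_i\to0$ in probability as $d\to\infty$, for $i=1,\dots,p$.*

**Proof.** Put $R=\operatorname{tr}S-\operatorname{tr}B$. From $S=\sum_{k\le n}\widehat\tau_kv_kv_k^\top$ we get

$$R=\operatorname{tr}(QS)=\sum_{k=1}^n\widehat\tau_k\sin^2\theta_k.$$

Hence, for $i\le p$ and $\varepsilon>0$,

$$P(\sin^2\theta_i>\varepsilon)\le P\big(d^{-\alpha}(\varepsilon\widehat\tau_p-R)\le0\big).$$

By (2.2) and (2.3), $d^{-\alpha}(\varepsilon\widehat\tau_p-R)\xrightarrow{w}\varepsilon\ell_p/n$, which is almost surely positive. The probability on the right therefore tends to zero. □

The proof is unchanged for the model of Remark 2.1 under (2.5).

## 4 The Gaussian case and the size of the remaining eigenvalues

For Gaussian data the entries of $Z$ are independent standard normal variables. Assumption (b) is then automatic, and $\widetilde U_0$ has the Wishart distribution $\mathcal W(n,\mathcal C_p)$. With $c_1=\dots=c_p$, this is the limit on which the tests and confidence intervals of Bolivar-Cime and Perez-Abreu (2014) are built. We close by showing that, for such data, no finer argument can weaken (2.5).

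**Proposition 4.1.** *Let the columns of $X$ be independent and Gaussian with mean zero. Let the spikes satisfy (1.2), and let the remaining population eigenvalues be any $\sigma_{p+1},\dots,\sigma_d\in(0,\tau_p]$. For fixed $n$, (2.2) holds if and only if $r_d=o(d^\alpha)$.*

**Proof.** Sufficiency is Remark 2.1. Conversely, suppose that (2.2) holds. Then $d^{-\alpha}\operatorname{tr}S$ and $d^{-\alpha}\operatorname{tr}B$ both converge in distribution to $n^{-1}\operatorname{tr}\widetilde U_0$. The difference

$$R=\operatorname{tr}S-\operatorname{tr}B=n^{-1}\sum_{j>p}\sigma_j\sum_{k=1}^nz_{jk}^2$$

is independent of $B$, so

$$E\exp(-d^{-\alpha}R)=\frac{E\exp(-d^{-\alpha}\operatorname{tr}S)}{E\exp(-d^{-\alpha}\operatorname{tr}B)}\longrightarrow1.$$

On the other hand, the Laplace transform of the chi-square distribution gives

$$E\exp(-d^{-\alpha}R)=\prod_{j>p}\Big(1+\frac{2\sigma_j}{nd^\alpha}\Big)^{-n/2}\le\Big(1+\frac{2r_d}{nd^\alpha}\Big)^{-n/2}.$$

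It follows that $r_d/d^\alpha\to0$. □
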